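# Weak Sunflowers Determine, up to a Polynomial, the Query Complexity of Every Monotone Cost of Non-zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, strongly convex loss when the support of the solution is priced by an arbitrary monotone set function. The goal is to match, within a budget $c$, the best loss attainable within a budget $c^*\le c$. Existing guarantees give sufficient budgets for special classes of costs. We give a necessary and sufficient condition that applies to each monotone cost individually. For a fixed condition number $\kappa$ and a fixed accuracy, the number of gradient queries needed is polynomially related, after a rescaling of the accuracy, to the size of the largest weighted weak sunflower of cheap supports that violates one explicit inequality. The relation is independent of the dimension, and it counts queries rather than time.

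We then evaluate the condition for two families. If a fixed monotone cost is imposed on each of many blocks, there is an explicit threshold $\kappa^*$: approximation takes polynomial time below it, and is NP-hard above it for general, non-quadratic losses. If many small blocks share one budget, we obtain a formula for the budget at which the query complexity becomes exponential, up to an explicit additive error.

## 1 INTRODUCTION

The price of a set of features is often not its cardinality. Some features share the cost of measurement, some interfere with each other, and hardware may accept only certain patterns. Sakaue (2019) modeled such situations by a monotone set function $G$ and studied the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ l(x)\qquad\text{subject to}\ \ G(\operatorname{supp}(x))\le c. \tag{1}$$

An algorithm for (1) is compared with the best vector $x^*$ of cost at most $c^*$. Sakaue showed that iterative hard thresholding (IHT) with a greedy projection converges to a neighborhood of $x^*$ when $c/c^*$ is of order $(\kappa^2+\log(1/\epsilon))/(\theta\beta)$. Here $\kappa$ is a restricted condition number of $l$. The restricted inverse curvature $\theta$ and the superadditivity ratio $\beta$ measure how close $G$ is to a modular function.

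This condition is only sufficient, and it says little about costs that are far from modular. We therefore ask: *for a given monotone cost, which budgets and condition numbers make problem (1) solvable?*

Our answer uses the map

$$\phi_\kappa(t):=\frac{\kappa t}{1+(\kappa-1)t}\qquad(0\le t\le1),$$

which multiplies the odds $t/(1-t)$ by $\kappa$. Put weights on the coordinates, and take supports of cost at most $c^*$ whose pairwise intersections have nearly equal weight. Such a family is an approximate *weak sunflower*. Apply $\phi_\kappa$ to the frequency with which each coordinate occurs in it. If the resulting fractional set outweighs every support of cost at most $c$, we call the family an *obstruction*. Our contributions are as follows.

- **A characterization for every monotone cost (Sections 3 and 4).** Fix $\kappa$ and the accuracy. An obstruction of size $s$ forces every randomized algorithm to make $\Omega(s)$ gradient queries. If no obstruction is larger than $s$, a deterministic branching variant of IHT succeeds with $(s+2)^{O(1)}$ queries, although its running time may be large. The accuracy parameters in the two directions differ by a factor polynomial in $\kappa$. No assumption on $G$ other than monotonicity is made.

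- **An efficient algorithm below a polyhedral threshold (Section 5).** Let $\kappa^*$ be the largest $K$ such that $\phi_K$ maps the convex hull of the supports of cost at most $c^*$ into that of the supports of cost at most $c$. For $\kappa<\kappa^*$, a variant of IHT needs $O(\log(1/\epsilon))$ gradients and polynomially many exact projections.

- **Sharp thresholds for block costs (Section 6).** For any fixed monotone cost imposed separately on $n$ blocks, approximation takes polynomial time if $\kappa<\kappa^*$. If $\kappa>\kappa^*$, it is NP-hard and needs $2^{\Omega(n)}$ queries. For a sum of many small block costs, the critical budget is $\max\{\hat G(\phi_\kappa(z)):\hat G(z)\le c^*\}$, where $\hat G$ is the convex closure of $G$. Theorem 5 gives the additive error and the size conditions.

### 1.1 Related Work

**Cardinality constraints.** IHT needs a budget of $O(\kappa^2)c^*$ (Jain et al., 2014). Liu and Barber (2020) lowered the factor to anything above $2\kappa-1$ and proved this optimal within their class of thresholding operators. Axiotis and Sviridenko (2021, 2022) obtained $O(\kappa)$ by adaptive regularization. Under a small-set expansion hypothesis, Lin et al. (2026) excluded factors $O(\kappa^{1-\gamma})$ for least squares. Our hardness result locates the exact threshold for every blockwise cost and assumes only $\mathrm P\ne\mathrm{NP}$. Its losses are not quadratic, so it does not imply theirs.

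**Structured supports.** Sufficient conditions are known for models with approximate projections (Hegde et al., 2015), overlapping groups (Jain et al., 2016), nearly modular costs (Sakaue, 2019), and sets of bounded local concavity (Barber and Ha, 2018). El Halabi and Jegelka (2020) proved matching bounds for weakly DR-submodular minimization, which covers a penalized form of (1). Basu et al. (2023) studied the query complexity of mixed-integer convex optimization. Those lower bounds concern the worst member of a class of problems. We are not aware of an earlier characterization that holds for each family of supports.

**Techniques.** Bounding a query complexity from both sides by a nearly orthogonal family follows the statistical query dimension (Blum et al., 1994; Szörényi, 2009). Weak sunflowers go back to Erdős et al. (1974). Lemma 1 is a form of the perspective relaxation (Frangioni and Gentile, 2006; Dong et al., 2015), and Lemma 2(i) is the standard one-step inequality, used for example by Liu and Barber (2020). Algorithm 2 contains a non-oblivious local search in the sense of Filmus and Ward (2014). Deriving hardness by replicating a finite instance is in the spirit of Vondrák (2013), and our reduction adapts the multi-prover test of Feige (1998).

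## 2 BACKGROUND

### 2.1 Notation and Definitions

Let $G:2^{[d]}\to\mathbb R_{\ge0}$ be monotone with $G(\emptyset)=0$, and let $0\le c^*\le c$. The norm $\|\cdot\|$ is Euclidean. Squares, square roots, the product $\circ$, and $\phi_\kappa$ act on vectors coordinatewise. We write $w(S):=\sum_{i\in S}w_i$ and

$$\mathcal F_c:=\{S:G(S)\le c\},\qquad \mathcal X_c:=\{x:\operatorname{supp}(x)\in\mathcal F_c\},\qquad h_c(w):=\max_{S\in\mathcal F_c}w(S).$$

Let $\mathcal P_c(g)$ be a point of $\mathcal X_c$ nearest to $g$, so that $\|\mathcal P_c(g)-g\|^2=\|g\|^2-h_c(g^2)$. For a finite list of vectors $a_j$, we write $\bar a$ for its mean and $\operatorname{Var}(a)$ for the mean of $\|a_j-\bar a\|^2$.

A differentiable loss $l$ is *$(\mu,\nu)$-conditioned on* $U\subseteq[d]$ if it is $\mu$-strongly convex and $\nu$-smooth on the vectors supported in $U$. It is conditioned *globally* if this holds for $U=[d]$. It is conditioned *to order $m$* if this holds for every union of $m$ sets of $\mathcal F_{c^*}$ and one set of $\mathcal F_c$; this is a form of restricted strong convexity and smoothness. We set $\kappa:=\nu/\mu>1$.

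Let $x^*$ minimize $l$ over $\mathcal X_{c^*}$, and let $0<\epsilon\le1$. A vector $y\in\mathcal X_c$ is an *$\epsilon$-solution* if

$$l(y)\le l(x^*)+\epsilon\,(l(0)-l(x^*)).$$

A query at $x\in\mathbb R^d$ returns $l(x)$ and $\nabla l(x)$. Let $Q(\kappa,\epsilon)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-solution with probability at least $1/2$, for every globally conditioned loss. The algorithm knows $G,c^*,c,\mu,\nu$.

**Definition 1.** Let $\eta(\kappa,\epsilon):=\epsilon^4/(5000\kappa^6)$. A *$(\kappa,\epsilon)$-obstruction of size $s$* consists of weights $w\in\mathbb R^d_{\ge0}$ and sets $S_1,\dots,S_s\in\mathcal F_{c^*}$ such that:

1. $w(S_j)\le1$ for all $j$;
2. for some $\tau\in[0,1]$, we have $|w(S_j\cap S_{j'})-\tau|\le\eta(\kappa,\epsilon)$ for all $j\ne j'$;
3. the vector $z:=\frac1s\sum_j\mathbf 1_{S_j}$ satisfies $\langle w,\phi_\kappa(z)\rangle\ge h_c(w)+\epsilon$.

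The *sunflower number* $\operatorname{Sun}(\kappa,\epsilon)$ is the largest size of an obstruction, or $0$ if none exists.

This number depends only on $\kappa$, $\epsilon$, and the two families of supports. It is finite by Theorem 2, since running gradient descent on every support shows that $Q$ is finite.

### 2.2 Two Basic Inequalities

**Lemma 1.** *Let $a_1,\dots,a_s\in\mathbb R^d$, and let $z_i$ be the fraction of them whose $i$-th entry is non-zero. For any $g\in\mathbb R^d$ and $K\ge1$,*

$$\|\bar a-g\|^2+\frac{\operatorname{Var}(a)}K\ \ge\ \|g\|^2-\langle g^2,\phi_K(z)\rangle .$$

*Proof.* We argue coordinatewise. If $z_i=0$, both sides contribute $g_i^2$. Otherwise, the Cauchy–Schwarz inequality shows that the variance of coordinate $i$ is at least $\bar a_i^2(1-z_i)/z_i$. Since $1+(1-z_i)/(Kz_i)=1/\phi_K(z_i)$, the left side contributes at least

$$g_i^2-2g_i\bar a_i+\bar a_i^2/\phi_K(z_i)\ \ge\ g_i^2-g_i^2\phi_K(z_i).\qquad\square$$

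Let $R:=\max_{S\in\mathcal F_{c^*}}\|\nabla l(0)_S\|/\mu$, which one query and one projection reveal. If $R=0$, then $x^*=0$. Otherwise we replace $l(x)$ by $l(Rx)/R^2$. Both of our algorithms can therefore assume $R=1$. We set $\epsilon_1:=\epsilon/\kappa^2$.

Given $x$, we define $g:=x-\nabla l(x)/\nu$, $y:=\mathcal P_c(g)$, and

$$\Gamma_x(a):=\|y-g\|^2-\|a-g\|^2+(1-1/\kappa)\|a-x\|^2 .$$

**Lemma 2.** *Let $l$ be conditioned to order $m$ with $R=1$, and let $x$ be supported in a union of $m$ sets of $\mathcal F_{c^*}$. Then:*

*(i) for every $a\in\mathcal X_{c^*}$, we have $l(y)-l(a)\le\frac\nu2\Gamma_x(a)$ and $\Gamma_x(a)\le\|a-x\|^2$;*

*(ii) $\|x^*\|\le1$, and $y$ is an $\epsilon$-solution whenever $\Gamma_x(x^*)\le\epsilon_1$;*

*(iii) $\|g_S\|\le\|x\|+1$ for every $S\in\mathcal F_{c^*}$.*

*Proof.* (i) Put $C:=l(x)-\|\nabla l(x)\|^2/(2\nu)$. Smoothness and strong convexity give

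$$l(y)\le C+\tfrac\nu2\|y-g\|^2,\qquad l(a)\ge C+\tfrac\nu2\|a-g\|^2-\tfrac{\nu-\mu}2\|a-x\|^2 .$$

Subtraction yields the first claim. The second follows from $a\in\mathcal X_c$.

(ii) The gradient at $x^*$ vanishes on its support. Hence $\mu\|x^*\|^2\le-\langle\nabla l(0),x^*\rangle\le\mu\|x^*\|$. A gradient step from $0$ on the set attaining $R$ gives $l(0)-l(x^*)\ge\mu^2/(2\nu)=\nu/(2\kappa^2)$. Now apply (i).

(iii) Let $U:=\operatorname{supp}(x)\cup S$. The map $x'\mapsto(x'-\nabla l(x')/\nu)_U$ is non-expansive on the vectors supported in $U$. Comparing $x$ with $0$ gives $\|g_S\|\le\|x\|+\|\nabla l(0)_S\|/\nu\le\|x\|+1$. $\square$

## 3 BRANCHING IHT

> **Algorithm 1** Branching IHT
>
> 1. Set $\xi\leftarrow\epsilon_1/4$, $T\leftarrow\lceil\xi^{-2}\rceil$, $\mathcal L_0\leftarrow\{0\}$, and $\mathcal L_t\leftarrow\emptyset$ for $t\ge1$.
> 2. **For** $t=0,\dots,T$ and each $x\in\mathcal L_t$ with $\|x\|\le2$:
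>    - Compute $g$ and $y$, and record $l(y)$.
>    - Set $\mathcal B\leftarrow\{a\in\mathcal X_{c^*}:\|a-x\|\le1,\ \Gamma_x(a)>\epsilon_1\}$.
>    - Choose a maximal $\mathcal A\subseteq\mathcal B$ with $\langle a-x,a'-x\rangle\le\xi$ for all distinct $a,a'\in\mathcal A$.
>    - Add $x+\xi(a-x)$ to $\mathcal L_{t+1}$ for every $a\in\mathcal A$.
> 3. **Return** the recorded $y$ of least loss.

We prove that Algorithm 1 makes few queries unless a large obstruction exists. The set $\mathcal B$ holds the nearby candidates for $x^*$ that the current query fails to match. The algorithm branches in directions that together correlate with all of them. Each $\mathcal A$ is finite, since it is bounded and its points have squared distances above $2\epsilon_1-2\xi$.

To bound $|\mathcal A|$, we use a Ramsey-type lemma with only polynomial loss. Its proof is a density increment argument.

**Lemma 3.** *Let $0<\eta\le1$, let $m\ge49/\eta^2$ be an integer, and let $s\ge(6m)^{98/\eta^2}$. Given vectors $b_1,\dots,b_s$ of norm at most $1$, there are $\tau\in[0,1]$ and $J\subseteq[s]$ with $|J|=m$ such that $|\langle b_j,b_{j'}\rangle-\tau|\le\eta$ for all distinct $j,j'\in J$.*

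*Proof.* Let $\chi:=\eta^2/49$, and write $b_I$ for the mean over $I\subseteq[s]$. Call $I'\subseteq I$ *large* if $|I'|\ge|I|/(6m)$. Start with $I=[s]$. While some large $I'$ has $\|b_{I'}\|^2>\|b_I\|^2+\chi$, replace $I$ by $I'$. This happens at most $1/\chi$ times, so $|I|\ge6m$ at the end. Put $\tau:=\|b_I\|^2$ and $f_j:=\langle b_j,b_I\rangle-\tau$.

The set $I':=\{j\in I:f_j>\chi\}$ is not large. Indeed, if it is non-empty, then $\|b_{I'}\|^2\ge2\langle b_{I'},b_I\rangle-\tau>\tau+2\chi$. Since $f_j\le1$, the positive parts of the $f_j$ have mean at most $\chi+1/(6m)\le2\chi$ over $I$. The $f_j$ have mean zero, so the $|f_j|$ have mean at most $4\chi$. Thus $I_0:=\{j\in I:|f_j|\le8\chi\}$ contains at least half of $I$.

Every large $I'$ contained in $I_0$ satisfies

$$\|b_{I'}-b_I\|^2\le(\tau+\chi)-2(\tau-8\chi)+\tau=17\chi .$$

Fix $j\in I_0$. It follows that the indices $j'\in I_0$ with $\langle b_j,b_{j'}-b_I\rangle>5\sqrt\chi$ do not form a large set. The same holds for those with $\langle b_j,b_{j'}-b_I\rangle<-5\sqrt\chi$.

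Now repeatedly select a remaining $j\in I_0$, and delete it together with these two sets. Each round deletes at most $1+2|I|/(6m)\le|I|/(2m)$ indices, so we can select $m$ of them. If $j$ is selected before $j'$, then $|\langle b_j,b_{j'}\rangle-\tau|\le5\sqrt\chi+8\chi\le\eta$. $\square$

**Lemma 4.** *Let $\epsilon':=\epsilon/(18\kappa^2)$, $\eta:=\eta(\kappa,\epsilon')$, and $m:=\operatorname{Sun}(\kappa,\epsilon')+\lceil49/\eta^2\rceil$. If $l$ is conditioned to order $T$, then every set $\mathcal A$ in Algorithm 1 has fewer than $(6m)^{98/\eta^2}$ elements.*

*Proof.* Points of $\mathcal L_t$ are supported in unions of $t$ sets of $\mathcal F_{c^*}$, so Lemma 2 applies. Suppose that $\mathcal A=\{a_1,\dots,a_s\}$ violates the bound. Put $S_j:=\operatorname{supp}(a_j)$ and $w:=g^2/9$. Lemma 2(iii) gives $w(S_j)\le1$. Applying Lemma 3 to $b_j=\sqrt w\circ\mathbf 1_{S_j}$, we obtain $m$ indices that satisfy conditions 1 and 2 of Definition 1.

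Compute $\bar a$, $\operatorname{Var}(a)$, and $z$ over these $m$ indices. The choice of $\mathcal A$ gives $\|\bar a-x\|^2\le\xi+1/m\le\epsilon_1/2$. Averaging the inequalities $\Gamma_x(a_j)>\epsilon_1$, we obtain

$$\begin{aligned}\epsilon_1&<\|y-g\|^2-\|\bar a-g\|^2-\operatorname{Var}(a)/\kappa+(1-1/\kappa)\|\bar a-x\|^2\\&\le\langle g^2,\phi_\kappa(z)\rangle-h_c(g^2)+\epsilon_1/2 .&&\because\text{Lemma 1}\end{aligned}$$

Division by $9$ gives condition 3 with margin $\epsilon_1/18=\epsilon'$. We have found an obstruction of size $m>\operatorname{Sun}(\kappa,\epsilon')$, a contradiction. $\square$

**Theorem 1.** *Let $G$ be any monotone cost, and let $l$ be conditioned to order $\lceil16\kappa^4/\epsilon^2\rceil$. Algorithm 1 returns an $\epsilon$-solution after at most*

$$\Big(\operatorname{Sun}\big(\kappa,\tfrac{\epsilon}{18\kappa^2}\big)+2\Big)^{\operatorname{poly}(\kappa/\epsilon)}$$

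*queries, where the polynomial is universal. In particular, this quantity bounds $Q(\kappa,\epsilon)$.*

*Proof.* Each processed point costs two queries, so the bound follows from Lemma 4.

Suppose that no recorded $y$ is an $\epsilon$-solution. We show by induction that $\mathcal L_t$ contains a point $x$ with $\|x-x^*\|^2\le1-t\xi^2$. The case $t=0$ is Lemma 2(ii).

Such a point has $\|x\|\le2$, so it is processed, and $x^*\in\mathcal B$ by Lemma 2(ii). Some $a\in\mathcal A$ satisfies $\langle x^*-x,a-x\rangle>\xi$. If $x^*\notin\mathcal A$, this follows from maximality. Otherwise we take $a=x^*$ and use $\|x^*-x\|^2\ge\Gamma_x(x^*)>\xi$. Therefore

$$\|x+\xi(a-x)-x^*\|^2\le\|x-x^*\|^2-2\xi^2+\xi^2\le1-(t+1)\xi^2 .$$

For $t=T$ the right side is negative, a contradiction. $\square$

## 4 LOWER BOUND FROM OBSTRUCTIONS

We now prove the converse. Starting from an isotropic quadratic loss, we flatten it inside a cone around one petal of the sunflower. For $e\ne0$ and $0<\alpha<1$, define

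$$\psi_e(y):=\tfrac12\Big(\big\langle e/\|e\|,\,y\big\rangle-\alpha\|y\|\Big)_+^2 .$$

**Lemma 5.** *The function $\psi_e$ is continuously differentiable, and its gradient vanishes wherever it does. Both $\frac12\|\cdot\|^2-\psi_e$ and $\psi_e+\frac\alpha2\|\cdot\|^2$ are convex.*

*Proof.* Write $\hat e,\hat y$ for the normalized vectors, and let $f(y):=\langle\hat e,y\rangle-\alpha\|y\|$. The gradient of $\psi_e$ is $f_+(y)(\hat e-\alpha\hat y)$ for $y\ne0$ and is $0$ at the origin, so it is continuous. Where $f>0$, the Hessian is

$$(\hat e-\alpha\hat y)(\hat e-\alpha\hat y)^\top-\frac{\alpha f(y)}{\|y\|}\,(I-\hat y\hat y^\top).$$

There we have $\|\hat e-\alpha\hat y\|^2\le1-\alpha^2$ and $f(y)\le\|y\|$, so the eigenvalues lie in $[-\alpha,1]$. Since $f$ is concave, every line meets $\{f>0\}$ in an interval, and $\psi_e=0$ on the rest of the line. Both convexity claims follow along each line. $\square$

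Fix a $(\kappa,\epsilon)$-obstruction $(w,S_1,\dots,S_s)$ with frequency vector $z$. We set

$$\alpha:=\frac{\epsilon}{6\kappa^2},\qquad\kappa_0:=1+\frac{\kappa-1}{1+\alpha},\qquad u:=\sqrt w,\qquad v_i:=\frac{\kappa_0u_i}{1+(\kappa_0-1)z_i},$$

$$a_j:=v\circ\mathbf 1_{S_j},\qquad\bar a=v\circ z=u\circ\phi_{\kappa_0}(z),\qquad e_j:=a_j-\bar a .$$

The base loss is $l_0(x):=\frac{\kappa_0}2\|x-u\|^2$. Its minimum over $\mathcal X_c$ is $\lambda:=\frac{\kappa_0}2(\|u\|^2-h_c(w))$. Definition 1, together with $v\le\kappa u$ and $\phi_\kappa(t)\le\kappa t$, implies

$$\langle w,z\rangle\le1,\quad h_c(w)\le\kappa,\quad\|a_j\|,\|\bar a\|\le\kappa,\quad\operatorname{Var}(a)\le\kappa^2,\quad\lambda\le l_0(0)\le\lambda+\tfrac{\kappa_0\kappa}2 .\tag2$$

Call $j$ *good* if

$$Y_j:=\lambda-l_0(a_j)+\tfrac{\kappa_0-1}2(1-\alpha)^2\|e_j\|^2>\kappa_0\epsilon/8 .$$

For $y\in\mathbb R^d$, define the list $\Lambda(y):=\{j:\langle y,e_j\rangle>\frac{\alpha\epsilon}4\|y\|\}$.

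**Lemma 6.** *At least $\epsilon s/(16\kappa^2)$ indices are good, and each good $j$ satisfies $\epsilon/2\le\|e_j\|\le2\kappa$. Every list has at most $M:=1152\kappa^6/\epsilon^4$ elements.*

*Proof.* Coordinate $i$ of the $a_j$ has mean $u_i\phi_{\kappa_0}(z_i)$ and variance $v_i^2z_i(1-z_i)$. Substitution gives

$$\|\bar a-u\|^2+\operatorname{Var}(a)/\kappa_0=\|u\|^2-\langle w,\phi_{\kappa_0}(z)\rangle .$$

Using $(1-\alpha)^2\ge1-2\alpha$, $\partial_\kappa\phi_\kappa(t)\le t$, $\kappa-\kappa_0\le\alpha\kappa$, and (2), we obtain

$$\frac1s\sum_jY_j\ \ge\ \frac{\kappa_0}2\big(\langle w,\phi_{\kappa_0}(z)\rangle-h_c(w)\big)-\alpha\kappa_0\kappa^2\ \ge\ \frac{\kappa_0}2(\epsilon-3\alpha\kappa^2)=\frac{\kappa_0\epsilon}4 .$$

Since $a_j\in\mathcal X_c$, we have $l_0(a_j)\ge\lambda$. Hence $Y_j\le\frac{\kappa_0}2\|e_j\|^2\le2\kappa_0\kappa^2$, and the claims about good indices follow.

Let $J=\Lambda(y)$ be non-empty, and put $t_j:=\mathbf 1[j\in J]/|J|-1/s$. Then $\sum_jt_j=0$, $\|t\|_1\le2$, and $\|t\|^2\le1/|J|$. The mean of $e_j$ over $J$ equals $\sum_jt_ja_j$ and has norm above $\alpha\epsilon/4$. With $\eta=\eta(\kappa,\epsilon)$, the bound $v\le\kappa u$ gives

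$$\frac{\epsilon^4}{576\kappa^6}=\Big(\frac{\alpha\epsilon}{4\kappa}\Big)^2<\Big\|\sum_jt_j\,u\circ\mathbf 1_{S_j}\Big\|^2=\sum_{j,j'}t_jt_{j'}\big(w(S_j\cap S_{j'})-\tau\big)\le4\eta+\frac1{|J|}.$$

The left side is $2/M$, and $4\eta\le1/M$. Thus $|J|\le M$. $\square$

**Theorem 2.** *For every monotone cost, $\kappa>1$, and $0<\epsilon\le1$,*

$$Q\Big(\kappa,\frac{\epsilon}{5\kappa}\Big)\ \ge\ \frac{\epsilon^5}{40000\,\kappa^8}\operatorname{Sun}(\kappa,\epsilon)-1 .$$

*Proof.* For each good $j$, let $l_j(x):=l_0(x)-(\kappa_0-1)\psi_{e_j}(x-\bar a)$. By Lemma 5 and $\kappa_0+\alpha(\kappa_0-1)=\kappa$, this loss is globally $(1,\kappa)$-conditioned. If $j\notin\Lambda(x-\bar a)$, then $\|e_j\|\ge\epsilon/2$ implies that $l_j$ and $l_0$ have the same value and gradient at $x$.

Let $l_j^*$ be the minimum of $l_j$ over $\mathcal X_{c^*}$. Since $l_j(a_j)=\lambda-Y_j$, the gap $E:=\lambda-l_j^*$ exceeds $\kappa_0\epsilon/8$. By (2),

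$$l_j(0)-l_j^*\le E+\kappa_0\kappa/2<5\kappa E/\epsilon .$$

A point $x\in\mathcal X_c$ with $j\notin\Lambda(x-\bar a)$ has $l_j(x)\ge\lambda$. It is therefore not an $\epsilon/(5\kappa)$-solution for $l_j$.

Fix the random choices of an algorithm that makes $q$ queries, and run it on $l_0$. Its queries and its output determine at most $q+1$ lists. If $j$ lies in none of them, the algorithm behaves identically on $l_j$ and fails. For a uniformly random good $j$, its success probability is thus at most $16\kappa^2M(q+1)/(\epsilon s)$. This must be at least $1/2$, which gives the bound. $\square$

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Fix $\kappa>1$, and consider any sequence of monotone costs and budgets indexed by the dimension $d$. The following are equivalent.*

1. *For every fixed $\epsilon$, $Q(\kappa,\epsilon)$ is polynomially bounded in $d$.*
2. *For every fixed $\epsilon$, $\operatorname{Sun}(\kappa,\epsilon)$ is polynomially bounded in $d$.*
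3. *For every fixed $\epsilon$, Algorithm 1 makes polynomially many queries on all losses conditioned to order $\lceil16\kappa^4/\epsilon^2\rceil$.*

*The equivalence also holds with constant bounds, or with bounds $2^{o(d)}$, in place of polynomial ones.*

Thus randomization, dense query points, and global rather than restricted conditioning do not enlarge the class of costs that can be approximated to every fixed accuracy with polynomially many queries.

## 5 IHT WITH AVERAGED PROJECTION

We next show that no branching is needed when condition 3 of Definition 1 cannot hold at all. Let $Z_c:=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal F_c\}$, and define

$$\kappa^*:=\sup\{K\ge1:\ \phi_K(Z_{c^*})\subseteq Z_c\}.\tag3$$

The polytope $Z_c$ is down-closed and $\phi_K$ increases with $K$. The inclusion therefore holds for every finite $K\in[1,\kappa^*]$.

Given $\kappa<K\le\kappa^*$, we set $\Delta:=1/\kappa-1/K$, $N:=\lceil4/\Delta\rceil$, and $\gamma:=(1-1/K)N/(N+1)$.

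> **Algorithm 2** IHT with averaged projection
>
> 1. Set $x_0\leftarrow0$ and $T\leftarrow\lceil(2/\Delta)\log(1/\epsilon_1)\rceil$.
> 2. **For** $t=0,\dots,T$, as long as $\|x_t\|\le2$:
>    - Set $g_t\leftarrow x_t-\nabla l(x_t)/\nu$, $y_t\leftarrow\mathcal P_c(g_t)$, and $a_1,\dots,a_N\leftarrow0$.
>    - While replacing one $a_j$ by a vector of $\mathcal X_{c^*}$ can decrease $\Psi:=\|\bar a-g_t\|^2+(1-\gamma)\operatorname{Var}(a)$ by more than $\epsilon_1/N$, make such a replacement.
>    - Set $x_{t+1}\leftarrow\bar a$.
> 3. **Return** the $y_t$ of least loss.

As a function of a single $a_j$, $\Psi$ is an isotropic, strictly convex quadratic. The best replacement for $a_j$ is therefore found by one call to $\mathcal P_{c^*}$.

**Lemma 7.** *Let $\sigma:=\gamma(1-1/N)$. Every $a\in\mathcal X_{c^*}$ satisfies*

$$\|a-g_t\|^2-\sigma\|a-x_{t+1}\|^2\ \ge\ \|y_t-g_t\|^2-\epsilon_1 .$$

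*Proof.* Let $V$ be the variance of the final list $a_1,\dots,a_N$, so that $\Psi=\frac1N\sum_j\|a_j-g_t\|^2-\gamma V$. Replacing $a_j$ by $a$ changes $V$ by

$$\frac{\|a-\bar a\|^2-\|a_j-\bar a\|^2}N-\frac{\|a-a_j\|^2}{N^2}.$$

The sum of these changes over $j$ is $(1-1/N)\|a-\bar a\|^2-(1+1/N)V$. Summing the stopping condition over $j$ and using $\gamma(1+1/N)=1-1/K$, we obtain

$$-\epsilon_1\le\|a-g_t\|^2-\sigma\|a-\bar a\|^2-\big(\|\bar a-g_t\|^2+V/K\big).$$

The frequency vector $z$ of the list lies in $Z_{c^*}$, so $\phi_K(z)\in Z_c$. By Lemma 1, the term in parentheses is at least $\|g_t\|^2-h_c(g_t^2)=\|y_t-g_t\|^2$. $\square$

**Theorem 3.** *Let $G$ be any monotone cost, let $\kappa<K\le\kappa^*$, and let $l$ be conditioned to order $N$. Algorithm 2 returns an $\epsilon$-solution using $O(\Delta^{-1}\log(2\kappa/\epsilon))$ queries and $\operatorname{poly}(1/\Delta,1/\epsilon)$ calls to $\mathcal P_{c^*}$ and $\mathcal P_c$.*

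*Proof.* Let $r_t:=\|x_t-x^*\|^2$, so that $r_0\le1$. Lemma 7 gives

$$\Gamma_{x_t}(x^*)\le(1-1/\kappa)r_t-\sigma r_{t+1}+\epsilon_1 .$$

We also have $1\ge\sigma\ge1-1/K-2/(N+1)\ge1-1/\kappa+\Delta/2$.

If $y_t$ is not an $\epsilon$-solution, Lemma 2 yields $r_t\ge\Gamma_{x_t}(x^*)>\epsilon_1$, and hence $r_{t+1}\le(1-\Delta/2)r_t$. Until an $\epsilon$-solution appears, we thus have $\|x_t\|\le2$ and $\epsilon_1<(1-\Delta/2)^t$. The last inequality fails at $t=T$.

In each iteration, $\Psi$ starts at $\|g_t\|^2$. By Lemma 2(iii), it never falls below $\|g_t\|^2-9N$. Hence there are at most $9N^2/\epsilon_1$ replacements, each found with at most $N$ projections. The bound follows since $\kappa\le1/\Delta$. $\square$

For a general cost, the condition $\kappa<\kappa^*$ is not necessary. Take $G(S)=\max S-\min S+1$ with an integer budget $1\le c=c^*<d$. Then $\kappa^*=1$, yet there are at most $d$ maximal supports to try. Violations of the inclusion in (3) matter only if they are carried by large sunflowers.

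## 6 APPLICATIONS

We show that independent blocks always supply such sunflowers. Let $B_1,\dots,B_n$ partition $[d]$. We use the following Chernoff bound. If $X$ is a sum of independent $[0,b]$-valued variables with $\mathbb EX\le m$, then

$$\Pr(|X-\mathbb EX|>tm)\le2\exp(-t^2m/(3b))\qquad(0<t\le1).\tag4$$

**Lemma 8.** *Let $S$ be a random set with marginals $z$ and independent parts $S\cap B_p$, and suppose that $\Pr(G(S)>c^*)\le\pi$. Let $w\ge0$ satisfy*

$$\langle w,z\rangle\le\tfrac12,\qquad\max_pw(B_p)\le b\le1,\qquad\langle w,\phi_\kappa(z)\rangle\ge h_c(w)+2\epsilon .$$

*Put $\eta=\eta(\kappa,\epsilon)$. If an integer $s\ge(8\kappa^2/\epsilon)^2$ satisfies $2s^2e^{-\eta^2/(3b)}+s\pi\le\frac12$, then $\operatorname{Sun}(\kappa,\epsilon)\ge s$.*

*Proof.* Draw $s$ independent copies of $S$. Apply (4) with $m=1$ and $t=\eta$ to each $w(S_j)$ and each $w(S_j\cap S_{j'})$. With probability at least $1/2$, all copies lie in $\mathcal F_{c^*}$, and conditions 1 and 2 of Definition 1 hold with $\tau=\langle w,z^2\rangle$.

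Let $\tilde z$ be their frequency vector. Since $|\phi_\kappa''|\le2\kappa^2$,

$$\langle w,\phi_\kappa(z)-\phi_\kappa(\tilde z)\rangle\le\big|\langle w\circ\phi_\kappa'(z),\tilde z-z\rangle\big|+\kappa^2\langle w,(\tilde z-z)^2\rangle .$$

By independence of the blocks and $0\le\phi_\kappa'\le\kappa$, the linear term has variance at most $\kappa^2b\langle w,z\rangle/s$. The quadratic term has mean at most $\kappa^2/s$. The right side thus has mean at most $2\kappa^2/\sqrt s\le\epsilon/4$. By Markov's inequality, condition 3 fails with probability at most $1/4$. $\square$

### 6.1 One Budget per Block

Fix any monotone cost $G_0$ on $[r]$ and budgets $c^*\le c$. Identify each of the $n$ blocks with $[r]$, and let $G(S):=\max_pG_0(S\cap B_p)$. The polytopes of $G$ are products of those of $G_0$, so the two costs have the same $\kappa^*$.

We use the hardness of Label Cover (Raz, 1998; see Feige, 1998, for regularity). An instance is a biregular bipartite graph in which each edge carries a map from left labels to right labels. An edge is satisfied if its map sends the label of its left end to the label of its right end. For every $\gamma_0>0$, there are constant alphabet sizes for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\gamma_0$ fraction of the edges.

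**Theorem 4.** *Fix $G_0$, $c^*$, $c$, and $\kappa>1$, and consider globally conditioned losses.*

*(a) If $\kappa<\kappa^*$, an $\epsilon$-solution can be found with $O(\log(2/\epsilon))$ queries and $\operatorname{poly}(n,1/\epsilon)$ arithmetic operations.*

*(b) If $\kappa>\kappa^*$, there is $\epsilon_0>0$ such that $Q(\kappa,\epsilon_0)\ge2^{\Omega(n)}$ and finding an $\epsilon_0$-solution is NP-hard. Hardness holds for losses given as weighted sums of terms from a fixed finite list, each a semialgebraic function of a bounded number of variables.*

*Proof.* Projections can be computed block by block, so (a) follows from Theorem 3. We prove (b). By decreasing $\kappa$ slightly, we may assume that it is rational.

*Queries.* Choose a distribution on subsets of $[r]$ of cost at most $c^*$ whose marginals $z_0$ violate the inclusion in (3) for $K=\kappa$. The polytope is down-closed, so a rational $w_0\ge0$ with $w_0([r])\le1/2$ separates $\phi_\kappa(z_0)$ from it. Let $2\epsilon>0$ be a rational lower bound on the margin. Use this distribution independently on each block, with weights $w_0/n$. Lemma 8 with $b=1/(2n)$ and $\pi=0$ gives $\operatorname{Sun}(\kappa,\epsilon)\ge2^{\Omega(n)}$ for large $n$. Theorem 2 then gives the query bound for $\epsilon_0:=\epsilon/(10\kappa)$.

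*Construction.* The constants $\alpha$, $\kappa_0$, and $M$ of Section 4 depend only on $\kappa$ and $\epsilon$. Set

$$k:=\big\lceil(8\kappa/(\alpha\epsilon))^2\big\rceil,\qquad\gamma_0:=\epsilon/(32k^2M^2\kappa^3).$$

Take a Label Cover instance for this $\gamma_0$, with left vertex set $W$. By the previous paragraph and Lemma 6, a constant number $n_0$ of blocks carries an obstruction with at least as many good indices as there are left labels. Identify the labels with distinct good indices, and restrict all lists to them. Give each $p\in W$ its own vector $x_p$ on $n_0$ blocks, so that $n=n_0|W|$.

A *test* consists of a uniform right vertex and $k$ independent uniform neighbors $p_1,\dots,p_k$. A tuple of labels $\mathbf j=(j_1,\dots,j_k)$ is *consistent* if the $k$ edges map its entries to a common right label. For $X=(X_1,\dots,X_k)$ and $\bar A:=(\bar a,\dots,\bar a)$, put

$$L_0(X):=\sum_il_0(X_i),\qquad L_{\mathbf j}(X):=L_0(X)-(\kappa_0-1)\,\psi_{(e_{j_1},\dots,e_{j_k})}(X-\bar A).$$

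Subtract $\frac12\|X\|^2$ from $L_0$ and from every consistent $L_{\mathbf j}$. Let $H$ be the convex envelope of the minimum of the resulting functions. The loss of the test is $L:=H+\frac12\|\cdot\|^2$.

By Lemma 5, the functions in this minimum are convex and $(\kappa-1)$-smooth. At a point where all the $\psi$ terms vanish, they share a tangent plane. This plane minorizes $H$, so $L=L_0$ at that point. The point $\bar A$ is of this kind, and its tangent plane gives

$$L(X)\ge\sum_i\Big(l_0(X_i)-\tfrac{\kappa_0-1}2\|X_i-\bar a\|^2\Big).\tag5$$

The conjugate of $H$ is a maximum of $1/(\kappa-1)$-strongly convex functions, so $H$ is $(\kappa-1)$-smooth. Thus $L$ is $(1,\kappa)$-conditioned. Each $p_i$ is uniform on $W$, so the same is true of

$$l(x):=\frac{|W|}k\ \mathbb E_{\text{test}}\,L(x_{p_1},\dots,x_{p_k}).$$

There are polynomially many tests, and $L$ ranges over a fixed finite list. Its members are semialgebraic functions with algebraic coefficients in a fixed dimension. Hence $l$ can be evaluated to any precision in polynomial time.

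*Completeness.* Given a satisfying labeling $j(\cdot)$, set $x_p:=a_{j(p)}$. This point lies in $\mathcal X_{c^*}$, and every test has

$$L\le\sum_i(\lambda-Y_{j(p_i)})<k(\lambda-\kappa_0\epsilon/8).$$

By (2), $l(0)\le|W|(\lambda+\kappa_0\kappa/2)$. Every $\epsilon_0$-solution $y$ therefore satisfies

$$l(y)\le(1-\epsilon_0)\,l(x^*)+\epsilon_0\,l(0)\le|W|(\lambda-\epsilon/16).$$

*Soundness.* Suppose that no labeling satisfies more than a $\gamma_0$ fraction of the edges, and let $x\in\mathcal X_c$. Give each $p\in W$ the list $\Lambda(x_p-\bar a)$. For a test, put $D:=(x_{p_1},\dots,x_{p_k})-\bar A$. If $L\ne L_0$ on this test, some consistent $\mathbf j$ satisfies

$$\sum_i\langle D_i,e_{j_i}\rangle>\tfrac{\alpha\epsilon}2\sqrt k\,\|D\| .$$

The positions with $j_i\notin\Lambda(D_i)$ contribute at most $\frac{\alpha\epsilon}4\sqrt k\|D\|$ in total. Any single position contributes at most $2\kappa\|D\|\le\frac{\alpha\epsilon}4\sqrt k\|D\|$. Hence two positions *collide*, meaning that their lists contain labels mapped to the same right label.

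Two fixed positions collide with probability at most $M^2\gamma_0$. To see this, label each left vertex uniformly from its list. Label each right vertex by choosing a uniform neighbor and mapping an independent uniform label from that neighbor's list. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least the collision probability divided by $M^2$.

Thus $L\ne L_0$ with probability at most $k^2M^2\gamma_0=\epsilon/(32\kappa^3)$. Since $\kappa_0u-(\kappa_0-1)\bar a=v$, each summand of (5) equals

$$l_0(0)-\tfrac{\kappa_0-1}2\|\bar a\|^2-\langle v,X_i\rangle+\tfrac12\|X_i\|^2 .$$

For $X_i$ of cost at most $c$, this is at least $\lambda-\kappa^3/2-h_c(v^2)/2\ge\lambda-\kappa^3$ by (2). On all other tests we have $L=L_0\ge k\lambda$. Therefore $l(x)\ge|W|(\lambda-\epsilon/32)$.

Evaluating $l$ at an $\epsilon_0$-solution thus decides the Label Cover instance. $\square$

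For example, let $G_0(S)=|S|$ with integers $0<c^*\le c<r$. This is the semi-structured sparsity used in network pruning. By concavity of $\phi_K$, the uniform vector is extremal in (3), and

$$\kappa^*=\frac{c\,(r-c^*)}{c^*(r-c)}.$$

Approximating the best 2:4-sparse vector by a 3:4-sparse one thus takes polynomial time for $\kappa<3$ and is NP-hard for $\kappa>3$.

### 6.2 A Shared Budget

Now let $G(S):=\sum_pG_p(S\cap B_p)$. The $G_p$ are arbitrary, possibly different, monotone costs with $G_p(\emptyset)=0$. Assume that $|B_p|\le r$ and that every marginal cost is at most $\rho>0$.

The *convex closure* $\hat G(z)$ is the minimum of $\mathbb E\,G(S)$ over random sets with marginals $z$. It is the sum of the convex closures of the $G_p$, and the minimum is attained with independent blocks. Define

$$c_\kappa:=\max\{\hat G(\phi_\kappa(z)):\hat G(z)\le c^*\},\qquad\hat k:=\max\{\|z\|_1:\hat G(z)\le c^*\}.$$

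**Theorem 5.** *(a) If $K>\kappa$ and $c\ge c_K+r\rho$, then $\kappa^*\ge K$, so Theorem 3 applies. Moreover, $c_K\le c_\kappa+(K-\kappa)\rho\hat k$.*

*(b) For all $\kappa>1$ and $0<\delta\le1$, there is a constant $C=C(\kappa,\delta)$ with the following property. If $c\le c_\kappa-\delta\rho\hat k$, $c^*\ge\delta\rho\hat k$, and $\hat k\ge Cr$, then*

$$Q\Big(\kappa,\frac\delta{40\kappa}\Big)\ge\exp\Big(\frac{\hat k}{Cr}\Big).$$

*Proof.* The function $\hat G$ is convex and polyhedral. Randomly deleting or inserting one element shows that it is non-decreasing and $\rho$-Lipschitz in each coordinate. Together with $\partial_\kappa\phi_\kappa(t)\le t$, this gives the bound on $c_K$.

(a) Let $z\in Z_{c^*}$. Then $\hat G(z)\le c^*$, so $\hat G(\phi_K(z))\le c_K$. Given $w\ge0$, maximize the expected weight over one distribution per block, subject to expected cost at most $c_K$. The optimum is at least $\langle w,\phi_K(z)\rangle$.

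This linear program has a single coupling constraint, so a basic optimal solution randomizes in at most one block. Taking that whole block gives a set of cost at most $c_K+r\rho$ and no smaller weight. Thus $h_c(w)\ge\langle w,\phi_K(z)\rangle$ for all $w\ge0$, which implies $\phi_K(z)\in Z_c$.

(b) Let $z$ attain $c_\kappa$. Let $w$ be the slope of a full-dimensional linear piece of $\hat G$ that contains $\phi_\kappa(z)$. Then $w\in[0,\rho]^d$ is a subgradient at this point. For $S\in\mathcal F_c$, we have $c\ge G(S)\ge c_\kappa+w(S)-\langle w,\phi_\kappa(z)\rangle$. Hence

$$\langle w,\phi_\kappa(z)\rangle\ge h_c(w)+\delta\rho\hat k .$$

Draw a set with independent blocks that attains $\hat G(z)$, and empty each block independently with probability $t:=\delta/(2\kappa)$. By (4), the result costs more than $c^*$ with probability at most $2\exp(-t^2\delta\hat k/(3r))$. Its marginals are $(1-t)z$. Concavity and $\langle w,\phi_\kappa(z)\rangle\le\kappa\rho\hat k$ give

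$$\langle w,\phi_\kappa((1-t)z)\rangle\ge(1-t)\langle w,\phi_\kappa(z)\rangle\ge h_c(w)+\delta\rho\hat k/2 .$$

Apply Lemma 8 with weights $w/(2\rho\hat k)$, $b=r/(2\hat k)$, and $\epsilon=\delta/8$. Once $\hat k/r$ is large, it gives $\operatorname{Sun}(\kappa,\delta/8)\ge\exp(\Omega_{\kappa,\delta}(\hat k/r))$. Theorem 2 completes the proof. $\square$

If $\rho\hat k=O(c^*)$ and $\hat k/r\to\infty$, then for fixed $\kappa$ the critical budget is $c_\kappa\pm o(c^*)$. For integer costs, dynamic programming computes the projections in time $\operatorname{poly}(n,2^r,c)$.

Part (a) also applies to the modular surrogate $G'(S):=\sum_{j\in S}G(\{j\})$ of any monotone cost. With the parameters of Sakaue (2019), we have $G'(\operatorname{supp}(x^*))\le c^*/\beta$ and $G\le G'/\theta$. Suppose that $l$ meets the conditioning hypothesis for $G'$ with budgets $c^*/\beta$ and $\theta c$. Algorithm 2 then matches $l(x^*)$ to any accuracy once $c\ge(Kc^*/\beta+\rho)/\theta$ for some $K>\kappa$.

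## 7 CONCLUSION

We showed that, at a fixed condition number and accuracy, one combinatorial quantity governs the query complexity of problem (1) for every monotone cost. For costs imposed block by block, it gives an exact boundary between polynomial time and NP-hardness. For sums of many small block costs, it gives the critical budget.

Two questions remain. The exponent in Theorem 1 is a large polynomial in $\kappa/\epsilon$, and its correct order is unknown. Our hard losses are also not quadratic, so the thresholds for least squares may be higher.
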